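# Towards an Elementary Theory of Properness for Asymmetric Multi-label Losses

Claude

*Autonomous unpublished manuscript*

| True probability $\eta$ | 0.01 | 0.10 | 0.25 |
|---|---|---|---|
| Risk of reporting $\eta$ | 0.046 | 0.230 | 0.347 |
| Risk of reporting $2\eta$ | **0.039** | **0.161** | **0.192** |

*Figure 1. Conditional risk of the ASY loss with $(\gamma^+,\gamma^-,m)=(0,4,0.05)$. For a rare label, twice the true probability is a cheaper report than the truth.*

## Abstract

The properness of asymmetric losses for multi-label learning is revisited. Cheng and Vasconcelos explained the poor calibration of the asymmetric (ASY) and focal losses by proving that they are not strictly proper. Their proof differentiates the partial losses and appeals to a characterization of proper losses. We give a three-inequality proof that does neither. When a label has small probability $\eta$, reporting $2\eta$ saves about $\eta\log 2$ on positive examples and costs only $o(\eta)$ on negative ones. The argument covers all parameter values at once and shows that the losses are not even proper. We also give short, self-contained proofs of the two companion theorems, on probability recovery and on the *Strictly Proper Asymmetric* (SPA) loss, each with a necessary correction to its statement.

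## 1. Introduction

Multi-label classifiers are trained on data in which most labels are absent from most examples. The focal loss [7] and the ASY loss [10] address this imbalance by discounting easy negatives. However, the outputs of the resulting networks are poor probability estimates. Cheng and Vasconcelos [4] traced the problem to the losses themselves. Their Theorem 1, which we take to be their main theorem, states that the ASY loss fails to be strictly proper for every margin and all positive focusing parameters.

Existing treatments of this question work with derivatives of the loss, and often determine its risk minimizer. Yet to refute properness it is enough to exhibit one false report that is cheaper than the truth. Figure 1 shows such a report. Doubling a small estimate lowers the logarithmic penalty on positives by about $\log 2$, and positives occur with probability $\eta$. A proper loss must recover this gain by charging the negatives an amount of order $\eta$. The focusing factor reduces that charge to $O(\eta^{1+\gamma^-})$, so the gain is not recovered.

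This work makes two contributions:

- A proof of [4, Theorem 1] directly from the definition of properness. It uses no derivative, no auxiliary lemma and no case distinction, and it gives an explicit bound on the gain from misreporting.
- Complete proofs of [4, Theorems 2 and 3], endpoints included. These combine known ideas, and we claim no new method for them. They show that the first needs the hypothesis $m<1$ and that the second needs a sign correction in its inverse link.

## 2. Related Works

**Proper Losses.** Shuford *et al.* [12] characterized differentiable proper losses by the condition $-\ell'_{+1}(q)/(1-q)=\ell'_{-1}(q)/q\ge 0$. Buja *et al.* [2] and Reid and Williamson [9] developed this into a theory of weight functions and links. Our comparison of $\eta$ with $2\eta$ can be viewed as a finite-difference substitute for that condition. Lemma A.1, used only for the companion theorems, is the standard sign argument of this literature.

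**Improperness of Focal Losses.** Charoenphakdee *et al.* [3] proved that the symmetric focal loss is not strictly proper and found the map that recovers the true probability from its minimizer. Komisarenko and Kull [5] and Bao and Charoenphakdee [1] studied proper composite representations of improper losses. Shah *et al.* [11] characterized the focal minimizer on countable alphabets, and Lux *et al.* [8] derived recovery maps by balancing gradients.

The closest work is [4], which has the only proof we know of that is stated for unequal focusing parameters and a margin. It quotes the criterion of [12], computes both derivatives and forms the quotients above. This description rests on the opening of its Appendix A; the remainder of that appendix was not available to us.

**Series Expansions.** Leng *et al.* [6] expanded the focal loss and its derivative in series with positive coefficients, and noted that focusing removes the constant term of the derivative. Our main proof exploits the same effect. In the proof of Theorem 2, their expansion replaces the second-derivative analysis of [5, 11].

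## 3. Towards an Elementary Theory of Properness

### 3.1. Preliminaries

**Notations.** We write $\Delta=[0,1]$, $(x)_+=\max(x,0)$ and $\sigma(v)=1/(1+e^{-v})$. Logarithms are natural. Functions are extended to the endpoints of their domains by their limits, which may be infinite, and $0\cdot\infty=0$.

The multi-label risk of [4] is a sum of binary risks, so it suffices to consider one label. A class probability estimation (CPE) loss is a pair of *partial losses* $\ell_{\pm1}:\Delta\to[0,\infty]$. If the label is positive with probability $\eta$, the report $q$ has *conditional risk*

$$C(\eta,q)=\eta\,\ell_{+1}(q)+(1-\eta)\,\ell_{-1}(q).\tag{1}$$

A CPE loss can also be specified by *composite losses* $\ell_{\pm1,\Psi}(v)$ of a score $v$ and an increasing bijection $\Psi^{-1}:[-\infty,\infty]\to\Delta$, the *inverse link*. In that case $\ell_{\pm1}(q)=\ell_{\pm1,\Psi}(\Psi(q))$.

### 3.2. Asymmetric Losses

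The ASY loss [10] with focusing parameters $\gamma^\pm$ and margin $m\ge0$ is

$$\ell_{+1}(q)=-(1-q)^{\gamma^+}\log q,\qquad \ell_{-1}(q)=-(q-m)_+^{\gamma^-}\log\bigl(1-(q-m)_+\bigr).\tag{2}$$

The case $m=0$ is the asymmetric focal loss.

### 3.3. Strict Properness

**Definition 1.** *A CPE loss is* proper *if $C(\eta,\eta)\le C(\eta,q)$ for all $\eta,q\in\Delta$. It is* strictly proper *if, in addition, equality forces $q=\eta$.*

The main result contains [4, Theorem 1], which assumes $\gamma^+>0$ and concludes only that strict properness fails.

**Theorem 1.** *Let $m\ge0$, $\gamma^+\ge0$ and $\gamma^->0$. For $0<\eta\le\frac14$, the loss (2) satisfies*

$$\frac{C(\eta,\eta)-C(\eta,2\eta)}{\eta}\ \ge\ (1-2\eta)^{\gamma^+}\log2-4(2\eta)^{\gamma^-}.\tag{3}$$

*Consequently it is not proper, and hence not strictly proper.*

Taking $m=0$ gives [4, Corollary 1].

**Corollary 1.** *No asymmetric focal loss with $\gamma^\pm>0$ is proper.*

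For the exponents of Figure 1, the right side of (3) is at least $\log2-\frac14>0$. Doubling then pays for every $\eta\in(0,\frac14]$, whatever the margin.

We next turn to the recovery of $\eta$ from a risk minimizer. The map proposed in [4] is

$$\phi(q)=\frac{h((q-m)_+;\gamma^-)}{h((q-m)_+;\gamma^-)+h(1-q;\gamma^+)},\qquad h(z;\gamma)=\frac{z^\gamma}{1-z}-\gamma z^{\gamma-1}\log(1-z).\tag{4}$$

**Theorem 2** (cf. [4, Theorem 2]). *Let $\gamma^\pm>0$ and $0\le m<1$. For each $\eta\in\Delta$, the conditional risk of (2) attains its minimum, and $q$ is a minimizer exactly when $\phi(q)=\eta$. The map $\phi$ vanishes on $[0,m]$ and is an increasing bijection from $[m,1]$ onto $\Delta$. In particular, it is a bijection of $\Delta$ exactly when $m=0$.*

The hypothesis $m<1$ is not stated in [4], but it is necessary. If $m\ge1$, then $\ell_{-1}\equiv0$ and $q=1$ minimizes the risk for every $\eta$, so no recovery map exists.

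Finally, the SPA loss of [4] has composite losses

$$\ell_{+1,\Psi}(v)=\frac{\log\bigl(1+e^{-k^+(v-b^+)}\bigr)}{\zeta^+},\qquad \ell_{-1,\Psi}(v)=\frac{\log\bigl(1+e^{k^-(v-b^-)}\bigr)}{\zeta^-},\tag{5}$$

and inverse link

$$\Psi^{-1}=\frac{A}{A+B},\qquad A(v)=\frac{k^-}{\zeta^-}\,\sigma\bigl(k^-(v-b^-)\bigr),\qquad B(v)=\frac{k^+}{\zeta^+}\,\sigma\bigl(-k^+(v-b^+)\bigr).\tag{6}$$

**Theorem 3** (cf. [4, Theorem 3]). *Let $\zeta^\pm,k^\pm>0$ and $b^\pm\in\mathbb R$. Then (6) is an inverse link, and together with (5) it defines a strictly proper loss. No other inverse link makes (5) proper.*

In [4, Eq. (17)], the arguments of both sigmoids carry the opposite sign, which must be a misprint. With $k^\pm=\zeta^\pm=1$ and $b^\pm=0$, the printed formula is the decreasing function $\sigma(-v)$. It yields $\ell_{+1}(q)=-\log(1-q)$ and $\ell_{-1}(q)=-\log q$, whose risk is minimized at $q=1-\eta$.

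Table 1 compares the routes to improperness. All three theorems are proved in Appendix A, without relying on any cited result.

| | Covers $\gamma^+\ne\gamma^-$ and $m>0$ | Derivatives used | Intermediate result |
|---|---|---|---|
| [3, Theorem 5] | no | yes | analysis of the risk minimizer |
| [11, Corollary 1] | no | first and second | convexity, form of the minimizer |
| [4, Theorem 1] | yes | first | criterion of [12] |
| Appendix A.1 | yes | none | none |

*Table 1. Proofs that focal-type losses are not strictly proper. The first two also treat multiclass problems, which are not considered here.*

## 4. Conclusion

The ASY and focal losses are improper because they keep a logarithmic penalty for missing a rare label while making its overestimation almost free. A single comparison, between the reports $\eta$ and $2\eta$, turns this observation into a proof. The recovery theorem and the strict properness of SPA both follow from the sign of one derivative.

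## A. Proofs

The following standard fact (cf. [2, 9, 12]) serves Theorems 2 and 3. The proof of Theorem 1 does not use it.

**Lemma A.1.** *Let $I=[a,b]\subseteq[-\infty,\infty]$. Let $L_\pm:I\to[0,\infty]$ be continuous, and finite and differentiable on $(a,b)$ with $w=L_-'-L_+'>0$. Suppose that $p=L_-'/w$ extends to a continuous nondecreasing map of $I$ onto $\Delta$. Then, for every $\eta\in\Delta$, the set of minimizers of $c=\eta L_++(1-\eta)L_-$ is the nonempty set $\{p=\eta\}$.*

*Proof.* The set $\{p=\eta\}$ is a nonempty closed interval, possibly a point. On $(a,b)$ we have $c'=w\,(p-\eta)$. Hence $c$ strictly decreases to the left of this interval, is constant on it, and strictly increases to its right. These properties extend to $a$ and $b$ because $c:I\to[0,\infty]$ is continuous. ∎

### A.1. Proof of Theorem 1

*Proof.* Let $0<\eta\le\frac14$. Since $\ell_{-1}\ge0$, (1) gives

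$$C(\eta,\eta)-C(\eta,2\eta)\ \ge\ \eta\,\bigl[\ell_{+1}(\eta)-\ell_{+1}(2\eta)\bigr]-\ell_{-1}(2\eta).$$

Since $(1-\eta)^{\gamma^+}\ge(1-2\eta)^{\gamma^+}$,

$$\ell_{+1}(\eta)-\ell_{+1}(2\eta)\ \ge\ (1-2\eta)^{\gamma^+}\bigl(\log(2\eta)-\log\eta\bigr)=(1-2\eta)^{\gamma^+}\log2.$$

Since $z=(2\eta-m)_+\le2\eta\le\frac12$ and $-\log(1-z)\le z/(1-z)\le2z$,

$$\ell_{-1}(2\eta)\ \le\ 4\eta\,(2\eta)^{\gamma^-}.$$

Together these give (3). Its right side tends to $\log2>0$ as $\eta\to0$, so $C(\eta,2\eta)<C(\eta,\eta)$ for all sufficiently small $\eta>0$. ∎

### A.2. Proof of Theorem 2

*Proof.* Let $\gamma>0$. Expanding $1/(1-z)$ and $\log(1-z)$ in (4) gives the series of [6],

$$h(z;\gamma)=\sum_{n\ge1}\Bigl(1+\frac\gamma n\Bigr)z^{\,n+\gamma-1},\qquad 0\le z<1.$$

Thus $h(\cdot;\gamma)$ is continuous and strictly increasing, with $h(0;\gamma)=0$. Moreover, $h(z;\gamma)\ge z^\gamma/(1-z)\to\infty$ as $z\to1$.

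The function $-z^\gamma\log(1-z)$ has derivative $h(z;\gamma)$ on $(0,1)$. It is $O(z^{1+\gamma})$ near $0$, so its right derivative at $0$ vanishes. Therefore, for all $q\in(0,1)$, including $q=m$,

$$\ell_{-1}'(q)=h((q-m)_+;\gamma^-)\ge0,\qquad -\ell_{+1}'(q)=h(1-q;\gamma^+)>0.$$

It follows that $\phi=\ell_{-1}'/(\ell_{-1}'-\ell_{+1}')$ and

$$\frac{\phi(q)}{1-\phi(q)}=\frac{h((q-m)_+;\gamma^-)}{h(1-q;\gamma^+)}.$$

This ratio is continuous on $(0,1)$ and vanishes for $q\le m$. On $(m,1)$, its numerator strictly increases from $0$ and its denominator strictly decreases to $0$, so the ratio strictly increases from $0$ to $\infty$. Hence $\phi$ extends continuously to $\Delta$, vanishes on $[0,m]$, and is an increasing bijection from $[m,1]$ onto $\Delta$. Lemma A.1, with $I=\Delta$, $L_\pm=\ell_{\pm1}$ and $p=\phi$, identifies the minimizers. ∎

### A.3. Proof of Theorem 3

*Proof.* Differentiating (5) gives $\ell_{-1,\Psi}'=A>0$ and $-\ell_{+1,\Psi}'=B>0$. As $v$ runs over $\mathbb R$, $A$ strictly increases from $0$ and $B$ strictly decreases to $0$. Hence $A/B$ increases continuously and strictly from $0$ to $\infty$, and $\Psi^{-1}=A/(A+B)$ is a continuous increasing bijection from $[-\infty,\infty]$ onto $\Delta$.

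Apply Lemma A.1 with $I=[-\infty,\infty]$, $L_\pm=\ell_{\pm1,\Psi}$ and $p=\Psi^{-1}$. For every $\eta\in\Delta$, the unique optimal score is $v=\Psi(\eta)$, so the unique optimal report is $q=\eta$. Any link that makes (5) proper must send each $\eta$ to an optimal score, and therefore equals $\Psi$. ∎
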